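\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\dT}{\widehat\Theta^{\mathrm d}}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hZ}{\widehat Z}
\newcommand{\op}{\mathrm{op}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Hub Selection with False Discovery Rate Control:\\ A Short Proof via the Gaussian Poincar\'e Inequality}
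\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The StarTrek filter of Zhang and Lu selects the nodes of large degree in a high dimensional Gaussian graphical model. Their main theorem states that it asymptotically controls the false discovery proportion and the false discovery rate. We give a short proof of this theorem under weaker assumptions. After a normalization, the leading term of each null statistic is exactly a Gaussian maximum, so no central limit theorem is needed. The vector of all null statistics is a locally Lipschitz function of the data, so the Gaussian Poincar\'e inequality controls the number of false discoveries with no analysis of pairs of nodes. As a result, the original condition on the dependency set and the number of connected components can be dropped. We also give direct proofs of the two Cram\'er-type Gaussian comparison bounds of Zhang and Lu, with smaller logarithmic factors.
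\end{abstract}

\section{Introduction}

A Gaussian graphical model describes the conditional dependence among the coordinates of $X\sim N(0,\Sigma)$ by a graph on $[d]=\{1,\dots,d\}$. Distinct nodes $j$ and $k$ are joined when the entry $\Theta_{jk}$ of $\Theta=\Sigma^{-1}$ is nonzero. In applications such as gene networks one often looks for hubs, the nodes with many neighbors. Given a threshold $k_\tau\ge1$ and $n$ independent copies of $X$, this leads to the hypotheses
\[
H_{0j}:\deg(j)<k_\tau\qquad\text{against}\qquad H_{1j}:\deg(j)\ge k_\tau,\qquad j\in[d].
\]
Put $\cH_0=\{j:\deg(j)<k_\tau\}$ and $d_0=|\cH_0|$. The false discovery proportion and the false discovery rate of a selected set $\widehat\cH$ are
\[
\FDP=\frac{|\widehat\cH\cap\cH_0|}{|\widehat\cH|\vee1},\qquad \FDR=\EE[\FDP].
\]

Zhang and Lu \cite{ZL} proposed the StarTrek filter for this problem. Their main result \cite[Theorem 5.2]{ZL} is that, at nominal level $q$, both quantities are asymptotically at most $qd_0/d$. The proof has two long parts. The first calibrates the test at one node in relative error. It combines a high dimensional moderate deviation theorem \cite{KMB} with a Gaussian comparison bound in the maximum norm. The second bounds the covariance of the tests at each pair of null nodes. It uses a joint Gaussian approximation, a case analysis of the graph around the pair, and another comparison bound, in the $\ell_0$ norm.

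Our proof rests on two observations about the $n\times d$ matrix $Y$ whose rows are the vectors $\Theta X_i$, standardized to have unit variances. First, the column $Y_j$ is independent of the columns indexed by the non-neighbors of $j$. The projections of those columns on the direction of $Y_j$ are therefore exactly Gaussian, and their maximum modulus is the null statistic at $j$ up to a negligible error. Second, the map from $Y$ to the whole vector of null statistics has a local Lipschitz constant of order $1+\sqrt{d_0/n}$ in Euclidean norms. By the Poincar\'e inequality, the square root of a smoothed count of small null p-values then has variance $O((1+d_0/n)\log d)$. This is enough for the Benjamini--Hochberg step.

In summary, we prove the main theorem of \cite{ZL} in full, without a central limit theorem, an $\ell_0$ comparison bound or pairwise covariances. The resulting Theorem~\ref{thm:main} also covers connected graphs and growing $k_\tau$. The two comparison bounds are of interest in themselves, so we prove both, although only the first is used. All the proofs start from the standard facts listed in Section~\ref{sec:notation}.

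\subsection{Related work}

The proof in \cite{ZL} is the only earlier proof of the hub selection theorem that we know. We keep its outer frame, which goes back to work on edge selection such as \cite{Liu}: strong signals keep the rejection threshold away from zero, and small null p-values are counted on a grid of levels. The reduction from a degree test to a maximum over non-neighbors comes from \cite{LNL,ZL}. The expansion of the debiased estimator is standard \cite{JvdG,NLL}, and conditioning on one column is the classical way to find the null law of a sample correlation. Liang et al.\ \cite{KHAN} select general graph features with a different procedure, built on p-values for single edges.

Another line of work concerns Gaussian maxima. Interpolation with a soft maximum is used in \cite{Cha,CCK15}. Our Lemma~\ref{lem:shift} is a known hazard rate bound; see \cite[Lemma 2.10]{CC}, and \cite{CCK15,KMB} for its antecedents. Chernozhukov and Chetverikov \cite{CC} turn additive errors into relative errors by replicating the vector. Applied to the additive comparison bound of \cite{CCKK}, their device also gives the rate in \eqref{eq:maxrate}, so we claim no novelty for that rate. Wu, Guo and Zhou \cite{WGZ} obtain a relative bound linear in the covariance error when correlations stay away from $\pm1$. They start from Plackett's identity \cite{Pla}, as do Li and Shao \cite{LS} and our proof of Theorem~\ref{thm:zero}. These comparison bounds concern a single maximum.

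Gaussian tools have also been used for multiple testing with jointly Gaussian statistics. Examples are the Hermite expansions in \cite{DR,SG} and the bound of Li and Barber \cite{LB} in terms of the condition number of the covariance matrix. Here the statistics are maxima of bilinear forms, and the main new step is the Lipschitz estimate \eqref{eq:lip} for them.

\subsection{Outline}

Section~\ref{sec:method} recalls the procedure. Section~\ref{sec:ccb} states the comparison bounds and Section~\ref{sec:hub} states the main theorem. Appendix~\ref{app:fdr} proves the main theorem and Appendix~\ref{app:ccb} proves the comparison bounds.

\subsection{Notations and standard facts}\label{sec:notation}

For a vector, $|\cdot|$ is the Euclidean norm. For a matrix $A$, the $j$th column is $A_j$, and $\|A\|_1=\max_j\|A_j\|_1$. The norms $\|A\|_{\max}$, $\|A\|_F$ and $\|A\|_\op$ are the entrywise maximum, Frobenius and operator norms, and $\|\cdot\|_0$ counts nonzero entries. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We assume $d\ge2$ and put $\lambda=\sqrt{(\log d)/n}$. The constant $C$ may change from line to line. Every $O_\PP$ term is uniform in the node indices.

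Besides elementary properties of Gaussian vectors, we use the following facts; see \cite{BLM,Ver}.
\begin{itemize}
\item[(F1)] \emph{Poincar\'e inequality.} If $W$ is a Gaussian vector and $G$ is bounded and locally Lipschitz, then $\Var G(W)\le\|\Cov W\|_\op\,\EE|\nabla G(W)|^2$. We use this only for nonsingular $\Cov W$.
\item[(F2)] \emph{Interpolation.} Let $U,V$ be independent centered Gaussian vectors with covariances $(\sigma^U_{jk})$, $(\sigma^V_{jk})$, and let $W_\theta=\sqrt\theta\,U+\sqrt{1-\theta}\,V$. If $F$ is smooth with bounded first and second derivatives, then
$\frac{d}{d\theta}\EE F(W_\theta)=\frac12\sum_{j,k}(\sigma^U_{jk}-\sigma^V_{jk})\EE\,\partial_j\partial_kF(W_\theta)$.
\item[(F3)] \emph{Bernstein's inequality.} The average of $n$ i.i.d.\ variables bounded by $K$, with variance at most $v$, is within $\sqrt{2vx/n}+2Kx/n$ of its mean with probability at least $1-2e^{-x}$.
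\item[(F4)] An $n\times m$ matrix $A$ of independent standard normal variables has $\EE\|A\|_\op^2\le C(n+m)$.
\end{itemize}
We also use the Mills ratio bound $\phi(x)/\bar\Phi(x)\le1+(x\vee0)$, valid for all real $x$.

\section{Methodology}\label{sec:method}

Let $X_1,\dots,X_n$ be i.i.d.\ $N(0,\Sigma)$ and $\hS=n^{-1}\sum_iX_iX_i^\top$. As in \cite{ZL}, the precision matrix lies in the class $\mathcal U(M,s,r_0)$ defined by
\[
1/r_0\le\lambda_{\min}(\Theta)\le\lambda_{\max}(\Theta)\le r_0,\qquad \max_j\|\Theta_j\|_0\le s,\qquad\|\Theta\|_1\le M .
\]
The numbers $M$, $r_0$ and $q\in(0,1)$ are fixed. The procedure starts from any estimator $\hT$ with
\begin{equation}\label{eq:pilot}
\|\hT-\Theta\|_{\max}=O_\PP(\lambda),\qquad\|\hT-\Theta\|_1=O_\PP(s\lambda).
\end{equation}
These two rates are among those that \cite{ZL} uses for its initial estimator. They hold for CLIME \cite{CLL}, as we check in Remark~\ref{rem:clime}.

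\subsection{StarTrek filter}

The debiased estimator, its standardization and the multiplier bootstrap variables are
\[
\dT_{jk}=\hT_{jk}-\frac{\hT_j^\top(\hS\hT_k-e_k)}{\hT_j^\top\hS_j},\qquad
\tT_{jk}=\frac{\dT_{jk}}{(\dT_{jj}\dT_{kk})^{1/2}},\qquad
\hZ_{jk}=\frac{\sum_{i=1}^n\xi_i\,\hT_j^\top(X_iX_i^\top\hT_k-e_k)}{(n\hT_{jj}\hT_{kk})^{1/2}} .
\]
Here $e_k$ is the $k$th coordinate vector and the $\xi_i$ are i.i.d.\ $N(0,1)$, independent of the data. We write $\PP_\xi$ and $\Cov_\xi$ for probability and covariance given the data. Let $t_{j,r}$ be the $r$th largest of the numbers $\sqrt n|\tT_{jk}|$, $k\ne j$, and let $E_{j,r}=\{k\ne j:\sqrt n|\tT_{jk}|\le t_{j,r}\}$. The p-value of node $j$ is
\begin{equation}\label{eq:pvalue}
\alpha_j=\max_{r\le k_\tau}\PP_\xi\Big(\max_{k\in E_{j,r}}|\hZ_{jk}|>t_{j,r}\Big).
\end{equation}
In \cite[Algorithm 2]{ZL} this tail probability is written as the inverse of a bootstrap quantile function. The filter then applies the Benjamini--Hochberg rule \cite{BH}. With $\alpha_{(1)}\le\dots\le\alpha_{(d)}$ the ordered p-values and $\alpha_{(0)}=0$, it finds $j_{\max}=\max\{j\ge0:\alpha_{(j)}\le qj/d\}$ and selects the $j_{\max}$ nodes with the smallest p-values.

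\section{Cram\'er-type comparison bounds for Gaussian maxima}\label{sec:ccb}

Let $U,V\in\RR^d$ be centered Gaussian vectors with covariance matrices $\Sigma^U=(\sigma^U_{jk})$ and $\Sigma^V=(\sigma^V_{jk})$, possibly singular. Write $Q_U(t)=\PP(\|U\|_\infty>t)$, and similarly $Q_V(t)$. Put $\Delta_\infty=\|\Sigma^U-\Sigma^V\|_{\max}$ and $\Delta_0=\|\Sigma^U-\Sigma^V\|_0$.

\begin{theorem}[Maximum norm difference]\label{thm:max}
Let every coordinate of $U$ and $V$ have standard deviation at least $a>0$. For $t\ge0$ put $\tau=(1+t/a)\Delta_\infty^{1/2}/a$. If $4\tau^2\le\log(2d)$, then, with a universal constant $C$,
\[
|\log Q_U(t)-\log Q_V(t)|\le C\tau\sqrt{\log(2d)} .
\]
\end{theorem}

In particular, for fixed $a$ and $C_0$,
\begin{equation}\label{eq:maxrate}
\sup_{0\le t\le C_0\sqrt{\log d}}\Big|\frac{Q_U(t)}{Q_V(t)}-1\Big|=O\big(\Delta_\infty^{1/2}\log d\big)
\end{equation}
when $\Delta_\infty^{1/2}\log d$ is below a small constant. Theorem 3.1 of \cite{ZL} assumes $(\log d)^5\Delta_\infty=O(1)$ and has the rate $\Delta_\infty^{1/2}(\log d)^{5/2}$. Under that assumption our smallness condition can fail only for bounded $d$. In that case \eqref{eq:maxrate} is trivial, since $Q_V(t)\ge2\bar\Phi(t/a)$.

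\begin{theorem}[$\ell_0$ norm difference]\label{thm:zero}
Let $U$ and $V$ have unit variances, with $|\sigma^U_{jk}|\vee|\sigma^V_{jk}|\le\sigma_0<1$ for $j\ne k$. Let $\Sigma^U$ and $\Sigma^V$ be block diagonal for a common partition of $[d]$ into $p$ nonempty blocks. Then, with $C$ depending only on $\sigma_0$,
\[
\sup_{t\ge0}\Big|\frac{Q_U(t)}{Q_V(t)}-1\Big|\le\frac{C\Delta_0}{p}.
\]
\end{theorem}

Under the same hypotheses, \cite[Theorem 3.3]{ZL} gives $O(\Delta_0(\log d)/p)$ for $t\le C_0\sqrt{\log d}$. Both theorems are proved in Appendix~\ref{app:ccb}.

\section{Discovering hub nodes in Gaussian graphical models}\label{sec:hub}

Following \cite{ZL}, we measure the signal by the proportion of hubs all of whose edges are strong:
\[
\cB=\{j\notin\cH_0:|\Theta_{jk}|>c\lambda\text{ whenever }\Theta_{jk}\ne0\},\qquad\rho=|\cB|/d .
\]
As in \cite[Appendix D.1]{ZL}, $c$ is a sufficiently large constant. It depends only on $M$ and $r_0$.

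\begin{assumption}\label{asp}
We have $\Theta\in\mathcal U(M,s,r_0)$, the initial estimator satisfies \eqref{eq:pilot}, and, as $n,d\to\infty$,
\begin{equation}\label{eq:scaling}
\frac{s^2(\log d)^5}{n}\to0,\qquad\frac{\log d}{\rho\,(n\wedge d_0)}\to0 .
\end{equation}
\end{assumption}

\begin{theorem}[FDP and FDR control]\label{thm:main}
Under Assumption~\ref{asp}, the StarTrek filter satisfies
\[
\FDP\le q\,\frac{d_0}{d}+o_\PP(1)\qquad\text{and}\qquad\FDR\le q\,\frac{d_0}{d}+o(1).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 5.2]{ZL}. In place of \eqref{eq:scaling}, that theorem assumes
\begin{gather}
\frac{\log d}{\rho}\bigg(\frac{(\log d)^{19/6}}{n^{1/6}}+\frac{(\log d)^{11/6}}{\rho^{1/3}n^{1/6}}+\frac{s(\log d)^3}{n^{1/2}}\bigg)\to0,\label{eq:old1}\\
\frac{\log d}{\rho d_0}+\frac{(\log d)^2|S|}{\rho d_0^2\,p}\to0,\label{eq:old2}
\end{gather}
where $p$ is the number of connected components of the graph and $S$ is a set of quadruples of nodes that records dependence between the tests. Since $\rho\le1\le s$, the last term of \eqref{eq:old1} and the first term of \eqref{eq:old2} already imply \eqref{eq:scaling}.

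The set $S$ contains $(j,k,k,j)$ for every ordered pair of distinct nonadjacent null nodes. So when $k_\tau\le d_0/2$, condition \eqref{eq:old2} forces $p/(\log d)^2\to\infty$. Theorem~\ref{thm:main} allows $p=1$.
\end{remark}

The proof is in Appendix~\ref{app:fdr}. It bounds each null p-value $\alpha_j$ below by $(1-o_\PP(1))P_j$, where $P_j$ is an oracle p-value that is valid for every $n$. The Poincar\'e inequality then shows that at most $(1+o_\PP(1))d_0\alpha$ of the $P_j$ lie below $\alpha$, simultaneously for all $\alpha\ge q\rho$.

\section{Discussions}

In our argument the dependence between the nodes enters only through the operator norm of the standardized precision matrix, which is bounded on $\mathcal U(M,s,r_0)$. This is why the shape of the graph plays no role. The argument uses the Gaussian law of the data both for the exact null law and for the Poincar\'e inequality. We do not treat the companion results of \cite{ZL} for multitask regression and for non-Gaussian graphical models.

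\appendix

\section{Proofs for FDR control}\label{app:fdr}

Define
\[
R_{jk}=\frac{\Theta_{jk}}{\sqrt{\Theta_{jj}\Theta_{kk}}},\qquad Y_{ij}=\frac{\Theta_j^\top X_i}{\sqrt{\Theta_{jj}}},\qquad t_*=3\sqrt{\log d}.
\]
The rows of the $n\times d$ matrix $Y$ are i.i.d.\ $N(0,R)$, and $\|R\|_\op\le r_0^2$. For $j\in\cH_0$ let $\cN_j=\{k:\Theta_{jk}=0\}$. This set is nonempty, because a hub exists and hence $\deg(j)<k_\tau\le d-1$. With $Z\sim N(0,R)$, put
\begin{gather*}
u_j=\frac{Y_j}{|Y_j|\vee\sqrt n},\qquad T_j=\max_{k\in\cN_j}|\langle u_j,Y_k\rangle|,\qquad\widehat T_j=\max_{k\in\cN_j}\sqrt n|\tT_{jk}|,\\
Q_j(t)=\PP\Big(\max_{k\in\cN_j}|Z_k|>t\Big),\qquad P_j=Q_j(T_j\wedge t_*).
\end{gather*}
By Lemma~\ref{lem:shift}, $\log Q_j$ is $(1+t_*)$-Lipschitz on $[0,t_*]$.

The column $Y_j$ is independent of $(Y_k)_{k\in\cN_j}$. Conditioning on it shows that $(\langle Y_j/|Y_j|,Y_k\rangle)_{k\in\cN_j}$ has exactly the law of $(Z_k)_{k\in\cN_j}$. Since $|u_j|\le1$, and $Q_j$ is continuous and nonincreasing,
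\begin{equation}\label{eq:valid}
\PP(T_j>t)\le Q_j(t)\le2de^{-t^2/2},\qquad\PP(P_j\le\alpha)\le\alpha\qquad(t,\alpha\ge0).
\end{equation}

We need two lemmas, which are proved in Appendix~\ref{app:lemmas}. Let $\nu(\alpha)=|\{j\in\cH_0:P_j\le\alpha\}|$.

\begin{lemma}[Small null p-values]\label{lem:count}
Suppose $\log d\le n$. For $\delta\in(0,1]$ and $\alpha_L>0$, with $C$ depending only on $r_0$,
\[
\PP\big(\nu(\alpha)>e^{4\delta}d_0\alpha\text{ for some }\alpha\ge\alpha_L\big)\le\frac{C\log d}{\delta^5\alpha_L(n\wedge d_0)} .
\]
\end{lemma}

\begin{lemma}[Estimation errors]\label{lem:est}
Under Assumption~\ref{asp}:
\begin{itemize}
\item[(a)] $\widehat T_j=T_j+O_\PP(s\lambda\sqrt{\log d})$ for $j\in\cH_0$;
\item[(b)] $\Cov_\xi(\hZ_{jk},\hZ_{jl})=R_{kl}+R_{jk}R_{jl}+O_\PP(s\lambda)$ for all $j,k,l$;
\item[(c)] with probability tending to one, $\sqrt n|\tT_{jk}|\ge4\sqrt{\log d}$ for all $j\ne k$ with $|\Theta_{jk}|>c\lambda$.
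\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\delta\in(0,1]$. The first condition in \eqref{eq:scaling} says that $s\lambda(\log d)^2\to0$. Each assertion below holds with probability tending to one, simultaneously for all the nodes concerned.

\emph{Step 1: null nodes have $\alpha_j\ge e^{-\delta}P_j$.} A node $j\in\cH_0$ has fewer than $k_\tau$ neighbors. So $\widehat T_j=t_{j,r}$ for some $r\le k_\tau$, and then $E_{j,r}\supseteq\cN_j$. By \eqref{eq:pvalue},
\[
\alpha_j\ge\widehat Q_j(\widehat T_j),\qquad\text{where }\widehat Q_j(t)=\PP_\xi\Big(\max_{k\in\cN_j}|\hZ_{jk}|>t\Big).
\]
By \eqref{eq:valid} and a union bound, $T_j\le t_*-1$, so $\widehat T_j\le t_*$ by Lemma~\ref{lem:est}(a). Given the data, $(\hZ_{jk})_{k\in\cN_j}$ is a centered Gaussian vector. By Lemma~\ref{lem:est}(b), its covariances are within $O_\PP(s\lambda)$ of those of $(Z_k)_{k\in\cN_j}$. Apply Theorem~\ref{thm:max} with $a=1/2$, repeating a coordinate to make the dimension $d$. Then use Lemma~\ref{lem:est}(a) and the Lipschitz property of $\log Q_j$. This gives
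\[
\log\widehat Q_j(\widehat T_j)=\log Q_j(\widehat T_j)+O_\PP(\sqrt{s\lambda}\,\log d)
=\log P_j+O_\PP(\sqrt{s\lambda}\,\log d+s\lambda\log d),
\]
and the error is $o_\PP(1)$.

\emph{Step 2: at least $\rho d$ nodes are selected.} For $j\in\cB$, Lemma~\ref{lem:est}(c) gives $t_{j,r}\ge4\sqrt{\log d}$ for all $r\le k_\tau$. By Lemma~\ref{lem:est}(b), every $\hZ_{jk}$ has conditional variance at most $3$. A union bound in \eqref{eq:pvalue} gives $\alpha_j\le2d\cdot d^{-16/6}\le q/d$. Hence $j_{\max}\ge|\cB|=\rho d$.

\emph{Step 3: counting false discoveries.} Put $\widehat\alpha=qj_{\max}/d$, so that $\widehat\alpha\ge q\rho$ by Step 2. A selected null node has $\alpha_j\le\widehat\alpha$, and therefore $P_j\le e^\delta\widehat\alpha$ by Step 1. Lemma~\ref{lem:count} with $\alpha_L=q\rho$ and the second condition in \eqref{eq:scaling} give
\[
\FDP\le\frac{\nu(e^\delta\widehat\alpha)}{j_{\max}}\le\frac{e^{5\delta}d_0\widehat\alpha}{j_{\max}}=e^{5\delta}q\,\frac{d_0}{d}.
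\]
Since $\delta$ is arbitrary, $(\FDP-qd_0/d)_+\to0$ in probability. This variable is at most $1$, so its expectation also tends to zero. \qed

\subsection{Ancillary lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Regard $T=(T_j)_{j\in\cH_0}$ as a function of $Y$. Take a second matrix $Y'$, mark the corresponding quantities with primes, and put $A=Y-Y'$. The vector $u_j$ is the projection of $Y_j/\sqrt n$ on the unit ball, so $|u_j-u_j'|\le|A_j|/\sqrt n$. Also $\max_k|\langle u_j,A_k\rangle|\le|A^\top u_j|\le|A^\top Y_j|/\sqrt n$. The identity
$\langle u_j,Y_k\rangle-\langle u_j',Y_k'\rangle=\langle u_j,A_k\rangle+\langle u_j-u_j',Y_k'\rangle$
therefore gives
\[
\sqrt n\,|T_j-T_j'|\le|A^\top Y_j|+|A_j|\max_k|Y_k'| .
\]
Let $Y_{\cH_0}$ consist of the columns of $Y$ indexed by $\cH_0$. Taking the Euclidean norm over $j\in\cH_0$ and using $\|A^\top Y_{\cH_0}\|_F\le\|A\|_F\|Y_{\cH_0}\|_\op$, we obtain
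\begin{equation}\label{eq:lip}
|T(Y)-T(Y')|\le\frac{\|Y_{\cH_0}\|_\op+\max_k|Y_k'|}{\sqrt n}\,\|Y-Y'\|_F .
\end{equation}

Fix $\alpha>0$. Let $h$ equal $1$ on $(-\infty,\log\alpha]$, equal $0$ on $[\log\alpha+\delta,\infty)$, and be linear in between. Define
\[
G(Y)=\Big(\sum_{j\in\cH_0}h(\log P_j)^2\Big)^{1/2}.
\]
Then $\nu(\alpha)\le G^2\le\nu(e^\delta\alpha)$, so \eqref{eq:valid} gives $\EE G\le(e^\delta d_0\alpha)^{1/2}$. As a function of $T$, $G$ is Lipschitz with constant $(1+t_*)/\delta$. By (F4), $\EE\|Y_{\cH_0}\|_\op^2\le Cr_0^2(n+d_0)$. Since $\EE e^{|Y_k|^2/4}=2^{n/2}$, Jensen's inequality gives $\EE\max_k|Y_k|^2\le4\log(d2^{n/2})\le Cn$. Thus (F1) and \eqref{eq:lip} yield
\[
\Var G\le r_0^2\,\frac{(1+t_*)^2}{\delta^2n}\,\EE\Big(\|Y_{\cH_0}\|_\op+\max_k|Y_k|\Big)^2\le\frac{C\log d}{\delta^2}\Big(1+\frac{d_0}{n}\Big).
\]
Since $e^{3\delta/2}-e^{\delta/2}\ge\delta$, Chebyshev's inequality gives
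\[
\PP\big(\nu(\alpha)>e^{3\delta}d_0\alpha\big)\le\PP\big(G-\EE G>\delta\sqrt{d_0\alpha}\big)\le\frac{C\log d}{\delta^4\alpha(n\wedge d_0)} .
\]
Sum this over $\alpha=\alpha_Le^{m\delta}$, $m=0,1,\dots$, using $\sum_me^{-m\delta}\le2/\delta$. As $\nu$ is nondecreasing, rounding any $\alpha\ge\alpha_L$ up to this grid costs one more factor $e^\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
We first show that, with probability tending to one, all empirical second and fourth mixed moments of $X$ are within $C\lambda$ of their means, where $C=C(r_0)$. There are at most $2d^4$ products of two or four coordinates. Each has bounded second moment, and exceeds $K=C\log^2(nd)$ in modulus with probability at most $(nd)^{-5}$. With probability tending to one, truncation at $K$ therefore changes no product in the sample. It changes the means by $O((nd)^{-5/2})$. Now (F3) with $x=5\log d$ and a union bound give deviations at most $C(\lambda+K\lambda^2)$. Finally $K\lambda\to0$, because $(\log d)^5=o(n)$.

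Put $\Gamma=\hS-\Sigma$ and $D=\hT-\Theta$. We repeatedly use the following bound: a multilinear form with coefficients at most $b$ in modulus is at most $b$ times the product of the $\ell_1$ norms of its arguments. Note that $\|\hT\|_1\le M+o_\PP(1)$ and $|D_j^\top\Sigma D_k|\le r_0\|D\|_{\max}\|D\|_1=O_\PP(s\lambda^2)$. Since $\hS\hT_k-e_k=\Sigma D_k+\Gamma\hT_k$,
\begin{align*}
\hT_j^\top(\hS\hT_k-e_k)&=D_{jk}+D_j^\top\Sigma D_k+\hT_j^\top\Gamma\hT_k=D_{jk}+\Theta_j^\top\Gamma\Theta_k+O_\PP(s\lambda^2),\\
\hT_j^\top\hS_j&=1+\Theta_j^\top\Gamma_j+D_j^\top\hS_j=1+O_\PP(s\lambda).
\end{align*}
The first line is $O_\PP(\lambda)$. Dividing it by the second gives
\begin{equation}\label{eq:linear}
\dT_{jk}=\Theta_{jk}-\Theta_j^\top\Gamma\Theta_k+O_\PP(s\lambda^2).
\end{equation}

(a) For $k\in\cN_j$ we have $\Theta_j^\top\Sigma\Theta_k=0$, so
$\langle Y_j,Y_k\rangle/n=\Theta_j^\top\Gamma\Theta_k/\sqrt{\Theta_{jj}\Theta_{kk}}=O_\PP(\lambda)$.
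For every $j$, both $\dT_{jj}/\Theta_{jj}$ and $|Y_j|^2/n=1+\Theta_j^\top\Gamma\Theta_j/\Theta_{jj}$ are $1+O_\PP(\lambda)$. Hence \eqref{eq:linear} gives $\sqrt n\,\tT_{jk}=-\langle u_j,Y_k\rangle+O_\PP(\sqrt n\,s\lambda^2)$, and $\sqrt n\,\lambda=\sqrt{\log d}$.

(b) The conditional covariance equals
\[
\frac{1}{\hT_{jj}(\hT_{kk}\hT_{ll})^{1/2}}\cdot\frac1n\sum_{i=1}^n\big(\hT_j^\top X_iX_i^\top\hT_k-\hT_{kj}\big)\big(\hT_j^\top X_iX_i^\top\hT_l-\hT_{lj}\big).
\]
Expand the product and apply the bound on multilinear forms. Replacing the empirical second and fourth moments by their means costs $O_\PP(\lambda)$. Replacing $\hT$ by $\Theta$, one factor at a time, then costs $O_\PP(s\lambda)$, since $\Theta_{jj}\ge1/r_0$ for all $j$. What remains is $\Cov(Y_{1j}Y_{1k},Y_{1j}Y_{1l})$. This equals $R_{kl}+R_{jk}R_{jl}$ by the formula for Gaussian fourth moments.

(c) By \eqref{eq:linear}, with probability tending to one, $\|\dT-\Theta\|_{\max}\le(CM^2+1)\lambda$ and $0<\dT_{jj}\le2r_0$ for all $j$. So any $c\ge CM^2+1+8r_0$ works.
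\end{proof}

\begin{remark}\label{rem:clime}
We recall from \cite{CLL} why CLIME satisfies \eqref{eq:pilot}. It finds $b_j$ minimizing $\|b\|_1$ subject to $\|\hS b-e_j\|_\infty\le C'\lambda$, and symmetrizes by keeping the entry of smaller modulus in each symmetric pair. Suppose $\|\Gamma\|_{\max}\le C\lambda$ and $C'\ge CM$. Then $\Theta_j$ is feasible, so $\|\hT_j\|_1\le\|b_j\|_1\le\|\Theta_j\|_1$. The identity $b_j-\Theta_j=\Theta(\hS b_j-e_j-\Gamma b_j)$ gives $\|D\|_{\max}\le2MC'\lambda$. The inequality $\|\hT_j\|_1\le\|\Theta_j\|_1$ puts at least half of the $\ell_1$ norm of $D_j$ on the support of $\Theta_j$, so $\|D\|_1\le2s\|D\|_{\max}$.
\end{remark}

\section{Proofs of Cram\'er-type comparison bounds}\label{app:ccb}

This appendix does not depend on Appendix~\ref{app:fdr}. We begin with the hazard rate bound, whose proof uses the monotonicity argument of \cite{CCK15}.

\begin{lemma}\label{lem:shift}
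If $W$ is a centered Gaussian vector with all variances at least $1$, then
\[
Q_W(t-w)\le e^{(1+t)w}Q_W(t)\qquad(t,w\ge0).
\]
\end{lemma}

\begin{proof}
Append $-W$ to $W$, so that $\|W\|_\infty=\max_kW_k$. Let $\sigma_k$ be the standard deviation of $W_k$, and put $Z_k=W_k/\sigma_k$ and $t_k=t/\sigma_k\in[0,t]$. Let $J$ be the first index maximizing $Z_k-t_k$. Then
\[
Q_W(t)=\PP(Z_J>t_J),\qquad Q_W(t-w)\le\PP(Z_J>t_J-w).
\]
Fix $j$, put $r_k=\EE Z_jZ_k$, and condition on the residuals $(Z_k-r_kZ_j)_k$, which are independent of $Z_j$. Each difference $Z_j-Z_k$ is then nondecreasing in $Z_j$, because $r_k\le1$. So $\{J=j\}$ is, up to a null set, an event $\{Z_j>b\}$ with $b\in[-\infty,\infty]$ determined by the residuals. By the Mills ratio bound, $\log\bar\Phi$ is $(1+t)$-Lipschitz on $(-\infty,t]$. Hence
\[
\bar\Phi\big(b\vee(t_j-w)\big)\le e^{(1+t)w}\,\bar\Phi(b\vee t_j).
\]
Take expectations and sum over $j$.
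\end{proof}

\subsection{Proof of Theorem~\ref{thm:max}}

By scaling we may take $a=1$. We may also assume that $\Delta_\infty>0$ and that $U,V$ are independent. Put $\beta=(\log(2d)/\Delta_\infty)^{1/2}$. For $x\in\RR^d$ and $y\in\RR$ define
\[
\Lambda=\sum_{j=1}^d\big(e^{\beta(x_j-y)}+e^{\beta(-x_j-y)}\big),\qquad F_y(x)=\frac{\Lambda}{1+\Lambda}.
\]
The point of this choice is that the Hessian in $x$ is dominated by the derivative in $y$. Indeed $\sum_j|\partial_j\Lambda|\le\beta\Lambda$, $\sum_{j,k}|\partial_j\partial_k\Lambda|=\beta^2\Lambda$ and $\partial_y\Lambda=-\beta\Lambda$, so
\[
\sum_{j,k}|\partial_j\partial_kF_y|\le\frac{\beta^2\Lambda}{(1+\Lambda)^2}+\frac{2\beta^2\Lambda^2}{(1+\Lambda)^3}\le-3\beta\,\partial_yF_y .
\]
Put $v=3\beta\Delta_\infty/2$. By (F2), the function $\theta\mapsto\EE F_{t-(1-\theta)v}(W_\theta)$ is nonincreasing. Therefore
\begin{equation}\label{eq:order}
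\EE F_t(U)\le\EE F_{t-v}(V).
\end{equation}

Let $L$ be an independent logistic variable, with $\PP(L<z)=e^z/(1+e^z)$. Then $F_y(x)=\PP(L<\log\Lambda)$, and $0\le\log\Lambda-\beta(\|x\|_\infty-y)\le\log(2d)$. So \eqref{eq:order} implies
\[
\EE\,Q_U(t+L/\beta)\le\EE\,Q_V(t+L/\beta-b),\qquad b=v+\frac{\log(2d)}{\beta}=\frac52\sqrt{\Delta_\infty\log(2d)} .
\]
The inequality persists if we replace $L$ by $|L|$ on the left and by $-|L|$ on the right. Put $\eta=(1+t)/\beta=\tau/\sqrt{\log(2d)}\le1/2$. Applying Lemma~\ref{lem:shift} on both sides gives
\[
Q_U(t)\,\EE e^{-\eta|L|-\eta^2L^2}\le Q_V(t)\,e^{(1+t)b}\,\EE e^{\eta|L|}.
\]
By Jensen's inequality, the left expectation is at least $e^{-C\eta}$ and the right one is at most $(\EE e^{|L|/2})^{2\eta}\le e^{C\eta}$. Thus
\[
\log Q_U(t)-\log Q_V(t)\le(1+t)b+C\eta\le C\tau\sqrt{\log(2d)} .
\]
Exchanging $U$ and $V$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}

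We may assume that $t>0$ and that both covariance matrices are nonsingular. For the latter, replace each matrix $\Sigma$ by $(1-\varepsilon)\Sigma+\varepsilon I$, which preserves the hypotheses and $\Delta_0$, and let $\varepsilon\to0$.

Let $W_\theta$ be as in (F2). Its density $f_\theta$ satisfies Plackett's identity \cite{Pla},
$\partial_\theta f_\theta=\sum_{j<k}(\sigma^U_{jk}-\sigma^V_{jk})\partial_j\partial_kf_\theta$.
Integrating over $[-t,t]^d$ gives
\[
\frac{d}{d\theta}\PP(\|W_\theta\|_\infty\le t)=\sum_{j<k}(\sigma^U_{jk}-\sigma^V_{jk})\sum_{a,b=\pm1}ab\,f_{jk}(at,bt)\,\pi_{jk}(at,bt).
\]
Here $f_{jk}$ is the density of coordinates $j$ and $k$ of $W_\theta$. The factor $\pi_{jk}$ is the conditional probability, given their values, that all other coordinates lie in $[-t,t]$.

Only $\Delta_0/2$ pairs contribute, and each of them lies within one block. Put $u=2\bar\Phi(t)$. Keeping one coordinate from each of the other $p-1$ independent blocks gives $\pi_{jk}\le(1-u)^{p-1}$. The formula for the bivariate normal density gives $f_{jk}(\pm t,\pm t)\le Ce^{-t^2/(1+\sigma_0)}$. Integrating in $\theta$,
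\[
|Q_U(t)-Q_V(t)|\le C\Delta_0\,e^{-t^2/(1+\sigma_0)}(1-u)^{p-1}.
\]
Now pick one coordinate of $V$ from each block. Exactly one of them exceeds $t$ in modulus with probability $pu(1-u)^{p-1}$, which is therefore a lower bound for $Q_V(t)$. Since $u\ge2\phi(t)/(1+t)$,
\[
\Big|\frac{Q_U(t)}{Q_V(t)}-1\Big|\le\frac{C\Delta_0}{p}\,(1+t)\exp\Big(\frac{t^2}{2}-\frac{t^2}{1+\sigma_0}\Big).
\]
The function of $t$ on the right is bounded, because $\sigma_0<1$. \qed

\end{document}
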